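# A CUBE-ROOT LOWER BOUND FOR RANDOMIZED NEWTON-TYPE METHODS FOR STRONGLY MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Newton systems are needed to solve a strongly monotone Linear Complementarity Problem (LCP) of dimension $n$. A method may be randomized and may compute without limit, but it sees the matrix $M$ only through products $Md$ and solutions of systems $(D+D'M)d=r$ with diagonal $D,D'$. The transpose $M^T$ is not available. This model contains the Newton iteration of every NCP function, as well as smoothing and interior-point iterations. We prove that, for large $n$, every such method needs more than $n^{1/3}/(\log n)^6$ queries to reach a relative error below $1/12$, even when the condition number is at most $n^{2/3}$.

2020 *Mathematics Subject Classification.* 90C33, 90C60, 68Q17.

*Key words and phrases.* Linear complementarity problem, NCP function, Newton method, randomized algorithm, lower complexity bound.

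## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the problem LCP$(M,b)$ asks for $(x,y)$ with

$$x\ge0,\quad y\ge0,\quad y=Mx+b,\quad x^Ty=0. \tag{1.1}$$

It is strongly monotone if $d^TMd\ge\mu\|d\|^2$ for some $\mu>0$ and all $d$. It then has a unique solution $x^*$, and $\|M\|/\mu$ is its condition number.

Equation-based methods replace the complementarity conditions by $\phi(x_i,y_i)=0$, where $\phi$ is an NCP function or a smoothing of one [4, 8, 13]. Whatever $\phi$ is, the Newton equation reduces to

$$(D+D'M)d=r,\qquad D,\ D'\ \text{diagonal}. \tag{1.2}$$

Interior-point methods solve systems of the same form. Tang, Zhou, Alcantara and Chen [17] introduced the smooth family

$$\phi_{p,q}(\alpha,\beta)=\|(\alpha,\beta)\|_p^q-\mathrm{sgn}(\alpha+\beta)|\alpha+\beta|^q,\qquad q\ge p>1,$$

and reported iteration counts that hardly change as $n$ grows from $1000$ to $8000$. This suggests a question. Can some choice of $\phi$, possibly adaptive or random, keep the number of Newton systems nearly independent of $n$ on all strongly monotone problems?

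From a well-centered point, path following reduces the duality gap of a monotone LCP by a factor $\epsilon$ with $O(\sqrt n\log(1/\epsilon))$ systems [9]. For symmetric M-matrices the exponent drops to $1/3$ [21]. The published lower bounds that we know are of two kinds.

The first kind concerns particular interior-point schemes. Todd and Ye [18] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods, and the bounds in [1, 6] apply to methods that follow a central path. The second kind applies to all randomized algorithms, but only to those that use matrix-vector products [3, 5, 14, 15]. The linear equations that are hard for such algorithms are solved by a single system (1.2).

We work in the following model.

**Definition 1.1.** A *Newton query* consists of real diagonal matrices $D,D'$ and a vector $r$. The answer is the solution $d$ of (1.2) together with $Md$, or the message that the system is singular. A *Newton-type method* knows $b$, learns about $M$ only through Newton queries, and finally returns a vector $x$. Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed.

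Taking $D=I$ and $D'=0$ gives the product $Mr$. So the model also covers GMRES applied to (1.2), with each product counted, and line searches that use values of the residual, such as the rule of Li and Fukushima [10].

**Theorem 1.2.** *For every sufficiently large $n$ there is a probability distribution on matrices $M\in\mathbb R^{n\times n}$ satisfying*

$$\|M\|\le n^{1/3},\qquad d^TMd\ge n^{-1/3}\|d\|^2\quad\forall d\in\mathbb R^n,$$

*with the following property. Let a Newton-type method make at most $n^{1/3}/(\log n)^6$ queries on* LCP$(M,-e_1)$. *Then, with probability at least $1-1/n$, its output satisfies*

$$\|x-x^*\|\ge\tfrac1{12}\|x^*\|\qquad\text{and}\qquad\|\min\{x,Mx-e_1\}\|\ge n^{-1/2}.$$

Hence the answer to the question is negative, and on these problems a fast local phase can begin only after polynomially many steps.

The model has two restrictions. It does not provide $M^T$, so gradient steps on a merit function and regularized Levenberg-Marquardt steps, including those of [17], are not covered. It also gives no free access to the entries of $M$. Our matrices are triangular, so a method that can read them solves the problem by substitution.

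The solution of our problem is a chain of $L$ hidden sparse vectors in $\mathbb R^m$, and we show that one query uncovers only $O(\log L)$ of them. Hidden chains are a standard device for first-order lower bounds [22]. Hiding a rank-one signal in a Gaussian matrix and truncating likelihood ratios is the approach of [15]. Bounding quadratic variation by the norm of a posterior covariance is an idea from stochastic localization [7].

The main difficulty is that every link of the chain leaks some information about the earlier links, of order $L^2/m$ up to logarithms. Summing these leaks would require $m\gtrsim L^3$ and would give only the exponent $1/4$. We show that, apart from a small remainder, the leaks decay geometrically with distance along the chain. Thus $m$ can be about $L^2$, and $n$ about $L^3$.

Section 2 constructs the problems, and Section 3 describes the law of the answers. Section 4 studies the posterior distribution of one link. Section 5 proves the decay estimate. Theorem 1.2 is proved in Section 6, and Section 7 concludes.

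We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$. The operations $|v|$, $v_+$ and $\min$ act componentwise. The letter $C$ denotes positive absolute constants that may change from line to line. For a random vector $a$ we use the seminorm

$$\|a\|_*:=\sup_{\|e\|=1}\big(\mathbb E\langle e,a\rangle^2\big)^{1/2}.$$

## 2. A family of strongly monotone problems

Let $L$ be a sufficiently large integer and put

$$\ell=\lceil\log L\rceil,\quad s=L\ell^{14},\quad m=sL,\quad R=L\ell^2,\quad \Lambda=L\ell^3,\quad \varepsilon=\ell^{-4},\quad \gamma=\sqrt{1-1/L}.$$

A probability is *negligible* if it is at most $Ce^{-\ell^2/C}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A sum of $L^{O(1)}$ negligible probabilities is negligible. We use Gaussian concentration and the standard singular value bounds for Gaussian matrices [2, 20] without further comment.

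Split the coordinates of $\mathbb R^m$ into $s$ groups of size $L$. Let $\mathcal G$ be the set of unit vectors having exactly one nonzero entry in each group, equal to $\pm s^{-1/2}$. Let $\Pi$ be the orthogonal projection that subtracts from each group its mean. For $g\in\mathcal G$ we have $\|(I-\Pi)|g|\|^2=1/L$, so

$$h(g):=\gamma^{-1}\Pi|g|$$

is a unit vector.

Choose $g_1,\dots,g_L$ independently and uniformly from $\mathcal G$. Set $h_k=h(g_k)$ and $h_0=\sqrt2e_1$. Independently, choose matrices $G_k=(G_{k0},\dots,G_{k,k-1})\in\mathbb R^{m\times km}$ with independent $N(0,1)$ entries. W.o.p.,

$$\|G_{kj}\|\le3\sqrt m\qquad(0\le j<k\le L). \tag{2.1}$$

For $u=(u_0,\dots,u_L)$ with blocks in $\mathbb R^m$, define

$$w_1=u_0/\sqrt2,\qquad w_{k+1}=(w_k,u_k)/\sqrt2. \tag{2.2}$$

Let $w_k^*$ be the value of $w_k$ at $u=(h_0,\dots,h_L)$. It is a unit vector. With a small absolute constant $\eta>0$, set $f_1=e_1$ and

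$$B_k=g_kf_k^T+\frac{\eta}{\sqrt m}G_k\big(I-w_k^*w_k^{*T}\big),\qquad f_{k+1}=\frac1{\sqrt2}\big(2f_k-B_k^Tg_k,\ h_k\big). \tag{2.3}$$

Finally, define the strictly block lower triangular matrix $A_0$ by

$$A_0u=(0,B_1w_1,\dots,B_Lw_L).$$

We call the index $k$ a *layer*. The Gaussian term in $B_k$ hides $g_k$. The recursion for $f_k$ cancels, in later layers, the component of this noise along $g_k$, and this keeps $A_0$ nonexpansive.

**Proposition 2.1.** *We have $A_0(h_0,\dots,h_L)=(0,g_1,\dots,g_L)$. If $\eta$ is a small enough absolute constant and* (2.1) *holds, then $\|A_0\|\le1$ and $\|f_k\|\le C\sqrt L$ for all $k$.*

*Proof.* Let $v=A_0u$, and write $u_k=\alpha_kh_k+r_k$ with $r_k\perp h_k$. Put

$$\lambda_k=\langle f_k,w_k\rangle,\qquad \xi_k=v_k-\lambda_kg_k,\qquad \omega_k=\langle g_k,\xi_k\rangle.$$

By (2.2) and (2.3),

$$\lambda_1=\alpha_0,\qquad\lambda_{k+1}=\tfrac12(\lambda_k-\omega_k+\alpha_k).$$

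If $u=(h_0,\dots,h_L)$, then $\xi_k=0$ and $\lambda_k=1$ for all $k$. This proves the first claim.

For general $u$, let $\Delta_k=\lambda_k-\omega_k-\alpha_k$ and $\Delta_0=0$. Expanding the squares gives

$$\|v_k\|^2+2\lambda_{k+1}^2-2\lambda_k^2=\alpha_k^2-\tfrac12\Delta_k^2+\omega_k^2+\|\xi_k\|^2.$$

Sum over $k$, using $\|h_0\|^2=2$ and $|\omega_k|\le\|\xi_k\|$. We obtain

$$\|v\|^2\le\|u\|^2-S+2\|\xi\|^2,\qquad S:=\sum_k\|r_k\|^2+\tfrac12\sum_k\Delta_k^2. \tag{2.4}$$

It remains to bound $\xi$. With $\beta_k=\langle w_k^*,w_k\rangle$,

$$\xi_k=\frac\eta{\sqrt m}\sum_{j<k}2^{-(k-j)/2}G_{kj}\big(r_j+(\alpha_j-\beta_k)h_j\big).$$

The number $\beta_k$ is a convex combination of $\alpha_0,\dots,\alpha_{k-1}$ in which, for $i\ge1$, the indices below $i$ have total weight $2^{i-k}$. Put $\delta_i=|\alpha_i-\alpha_{i-1}|$ and $\delta_0=0$. Then

$$|\alpha_j-\beta_k|\le\sum_{j<i<k}\delta_i+\sum_{i<k}2^{i-k}\delta_i,$$

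and hence, by (2.1),

$$\|\xi_k\|\le C\eta\sum_{j<k}2^{-(k-j)/2}(\|r_j\|+\delta_j).$$

Since $\alpha_i-\alpha_{i-1}=\frac12\Delta_{i-1}-\Delta_i-\omega_i$, Young's convolution inequality yields $\|\xi\|\le C\eta(\sqrt S+\|\xi\|)$, with $C$ independent of $\eta$. For small $\eta$ this gives $2\|\xi\|^2\le S$, and (2.4) shows that $\|A_0\|\le1$.

The last claim follows from $\|f_{k+1}\|\le(\|f_k\|+3\eta\sqrt L+1)/\sqrt2$. $\square$

We fix such an $\eta$. Let

$$\Theta=\mathrm{diag}(I,\gamma^2I,\dots,\gamma^{2L}I),\qquad \hat\Pi=\mathrm{diag}(I,\gamma^{-1}\Pi,\dots,\gamma^{-1}\Pi).$$

Following the usual correspondence between LCPs and absolute value equations [11], define

$$A=\Theta A_0\Theta^{-1}\hat\Pi,\qquad M=(I-A)(I+A)^{-1},\qquad b=-e_1. \tag{2.5}$$

**Proposition 2.2.** *If* (2.1) *holds, then $\|A\|\le\gamma$, $\|M\|\le4L$, and $d^TMd\ge\|d\|^2/(4L)$ for all $d$. The solution of* LCP$(M,b)$ *is $x^*=v^*_+$, where*

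$$v^*=\big(e_1,\ \sqrt2\gamma^2g_1,\ \dots,\ \sqrt2\gamma^{2L}g_L\big).$$

*Proof.* For complex $z$, let $\Theta_z=\mathrm{diag}(z^kI)_{k=0}^L$. The matrix $z^{-1}\Theta_zA_0\Theta_z^{-1}$ is a polynomial in $z$, and its norm is at most $1$ on the unit circle. The maximum principle gives $\|\Theta A_0\Theta^{-1}\|\le\gamma^2$, so $\|A\|\le\gamma$.

For a vector $d=(I+A)z$ we have $Md=(I-A)z$. Therefore

$$d^TMd=\|z\|^2-\|Az\|^2\ge\frac{\|z\|^2}L\ge\frac{\max\{\|d\|^2,\|Md\|^2\}}{4L},$$

which gives both bounds on $M$.

The equation $y=Mx+b$ is equivalent to $x-y+b=A(x+y-b)$. So $x=v_+$ and $y=(-v)_+$ solve (1.1) whenever

$$v=A(|v|-b)-b. \tag{2.6}$$

Since $\hat\Pi(|v^*|-b)=\sqrt2\,\Theta(h_0,\dots,h_L)$, Proposition 2.1 shows that $v^*$ satisfies (2.6). $\square$

## 3. The answers to Newton queries

Fix a deterministic Newton-type method that makes $T\le L$ queries. Until the final proof we do not condition on (2.1).

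The substitution $d=(I+A)z$ turns (1.2) into $(D+D')z+(D-D')Az=r$. This system is singular exactly when $D+D'$ is singular. The method can test this itself, so we may assume that it never asks a singular query.

Put $u=\Theta^{-1}\hat\Pi z$ and $v=A_0u$, so that $Az=\Theta v$. The system then says that *each $u_k$ is an affine function of $v_k$, with coefficients determined by the query*. Moreover, the query and $v$ determine the answer.

We can therefore answer queries by the following procedure. For each layer it maintains a matrix $W_k$ with orthonormal columns and the matrix $V_k=\eta^{-1}\sqrt m\,B_kW_k$. Both are empty before the first query.

**Procedure 3.1** (*Answering one query*)

**Step 0:** Set $v_0:=0$ and $k:=1$.

**Step 1:** Compute $u_{k-1}$ from $v_{k-1}$, and $w_k$ from (2.2).

**Step 2:** Append to $W_k$ the normalized component of $w_k$ orthogonal to the columns of $W_k$. If this component is zero, append instead a unit vector that is supported on the last block and orthogonal to these columns, chosen from $W_k$ by a fixed measurable rule.

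**Step 3:** Append the corresponding column to $V_k$, and set $v_k:=\eta m^{-1/2}V_kW_k^Tw_k$.

**Step 4:** If $k=L$, stop. Otherwise set $k:=k+1$ and go to Step 1.

The columns appended in Step 3 are called the *data*. Everything else in the run is a function of the earlier data. We extend the method measurably to all possible answers, so that the run is defined for arbitrary data.

By Step 2, we can write

$$W_{k+1}=\begin{pmatrix}W_kO_k\\U_k\end{pmatrix},\qquad\|O_k\|\le1,\quad\|U_k\|\le1,$$

with $O_k$ upper triangular. Define the vectors

$$a_k=\eta^{-1}\sqrt m\,W_k^Tf_k,\qquad c_k=W_k^Tw_k^*.$$

Each gains one entry per query, and $\|c_k\|\le1$. We have $c_1=W_1^Te_1$ and $a_1=\eta^{-1}\sqrt m\,c_1$. By (2.3),

$$\begin{aligned}\sqrt2\,a_{k+1}&=O_k^T\big(a_k-(V_k^Tg_k-a_k)\big)+\eta^{-1}\sqrt m\,U_k^Th_k,\\ \sqrt2\,c_{k+1}&=O_k^Tc_k+U_k^Th_k.\end{aligned}\tag{3.1}$$

Thus $a_k$ and $c_k$ are functions of the data and of $g_{<k}:=(g_1,\dots,g_{k-1})$. For arbitrary data we take (3.1) as their definition.

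**Lemma 3.2.** *Consider layer $k$ in query $t$. Drop the index $k$, and mark the first $t-1$ entries or columns by a minus sign. Given $g_1,\dots,g_L$ and the earlier data, the new column of $V$ is*

$$a_tg-\frac{c_t}{1-\|c^-\|^2}\big(V^-c^--\langle a^-,c^-\rangle g\big)+\sigma\zeta,\qquad\sigma^2=\frac{1-\|c\|^2}{1-\|c^-\|^2}, \tag{3.2}$$

*where $\zeta$ is standard Gaussian. If $\|c^-\|=1$, the middle term is omitted and $\sigma=1$. Moreover, w.o.p.,*

$$\|V_k^Tg_k-a_k\|\le2\sqrt L\quad\text{for all layers and after every query}. \tag{3.3}$$

*Proof.* We have $V-ga^T=G(I-w^*w^{*T})W$, and the columns of $(I-w^*w^{*T})W$ have Gram matrix $I-cc^T$. Given $g_1,\dots,g_L$, relation (3.1) shows that the data are equivalent to these adaptively chosen products with independent Gaussian matrices. Gaussian regression gives (3.2).

Iterating (3.2) gives $V-ga^T=(\zeta_1,\dots,\zeta_t)Q$, where the $\zeta_i$ are independent standard Gaussian vectors and $Q$ is triangular with $Q^TQ=I-cc^T$. Hence $\|V^Tg-a\|^2\le\sum_{i\le T}\langle\zeta_i,g\rangle^2$, and (3.3) follows. $\square$

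To stop processes without overshoot, we reveal the data continuously. Assign to the pair $(t,k)$ the time *slot* $[(t-1)L+k-1,\ (t-1)L+k]$. Let $X$ be a continuous path in $\mathbb R^m$ whose increment over this slot is the $t$-th column of $V_k$, interpolated by an independent Brownian bridge. We call (3.2), with this interpolation, the *true rule*. Let $\mathbb P$ be the resulting law of $(g_1,\dots,g_L,X)$.

At time $\theta\in[0,TL]$, the objects $a_k,c_k,V_k$ have one entry or column for each slot of layer $k$ that has begun. If such a slot is in progress, the last column of $V_k$ is the increment so far. We write $[a,c]$ for the inner product in which the last term is multiplied by the elapsed fraction of its slot. As long as $\|c_k\|<1$, define, again dropping $k$ on the right,

$$\mathcal E_k(\theta)=(1-[c,c])^{-m/2}\exp\Big(\langle g,Va\rangle-\frac{[a,a]}2-\frac{\|Vc-[a,c]g\|^2}{2(1-[c,c])}\Big). \tag{3.4}$$

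This is the density of the true rule in the slots of layer $k$ relative to Brownian motion. To check this, first let $a,c$ be fixed, and let $J$ be the diagonal matrix of elapsed fractions. Under the true rule, the rows of $V$ are independent and Gaussian, with means given by the rows of $g(Ja)^T$ and covariance $J-Jcc^TJ$. Under Brownian motion they are centered with covariance $J$. The ratio of the two densities is (3.4). When the entries of $a,c$ are chosen adaptively, the successive conditional densities multiply to the same expression.

The process $\mathcal E_k$ is continuous, and it is constant outside the slots of layer $k$. It is a martingale when $X$ is Brownian in these slots. In the slot $(t,k)$,

$$d\mathcal E_k=\mathcal E_k\langle\mu_k,dX\rangle,\qquad\mu_k=a_tg-\frac{c_t}{1-[c,c]}\big(Vc-[a,c]g\big). \tag{3.5}$$

Finally, $\|g\|=1$ on $\mathcal G$. So, as a function of $g_k$,

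$$\mathcal E_k\propto\exp\langle g_k,Y_k\rangle,\qquad Y_k=V_k\tilde a_k,\qquad\tilde a_k=a_k+\frac{[a_k,c_k]}{1-[c_k,c_k]}c_k. \tag{3.6}$$

## 4. Properties of the tilted distributions

Call $Y\in\mathbb R^m$ *admissible* if $\|Y\|_\infty\le\varepsilon\sqrt s$. Let $\nu_Y$ be the distribution on $\mathcal G$ proportional to $\exp\langle g,Y\rangle$. Its $s$ groups are independent. Let $\bar g(Y)$ and $\bar h(Y)$ be the means of $g$ and $h(g)$ under $\nu_Y$.

Put $y=Y/\sqrt s$, and let $\chi_i$ be the average of $\cosh y_j$ over the group containing $i$. Then

$$\bar g_i=\frac{\sqrt s}m\,\frac{\sinh y_i}{\chi_i},\qquad\bar h_i=\frac{\sqrt s}{\gamma m}\Big(\frac{\cosh y_i}{\chi_i}-1\Big). \tag{4.1}$$

For admissible $Y$, each coordinate of $g$ is nonzero with probability $(1+O(\varepsilon^2))/L$, and each group of $\bar g$ has squared norm $O(\varepsilon^2/m)$. Consequently,

$$\frac1{2m}I\preceq\mathrm{Cov}(g)\preceq\frac2mI,\qquad\mathrm{Cov}(h(g))\preceq\frac2mI,\qquad\sqrt m\,\|\bar h\|\le\varepsilon^2\sqrt s\le\sqrt L. \tag{4.2}$$

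We use Talagrand's inequality in the following form [12, 16]. If a random vector consists of independent blocks, each ranging over a set of diameter at most $\delta$, then a convex $1$-Lipschitz function of it differs from its median by more than $z$ with probability at most $4\exp(-z^2/(4\delta^2))$. For $g$ and $h(g)$ we may take $\delta=2/\sqrt s$.

Since $\sqrt{R/m}=\ell/\sqrt s$, this inequality and (4.2) show that, for every fixed matrix $K$ with $\|K\|\le1$, w.o.p.,

$$\sqrt m\,\|Kh(g)\|\le C(\|K\|_F+\sqrt R). \tag{4.3}$$

Suppose in addition that $\|K\|_F\ge\sqrt R$, and let $\zeta$ be standard Gaussian. For every fixed vector $e$, w.o.p.,

$$\sqrt m\,\|e+Kg\|\ge\tfrac14\|K\|_F,\qquad\|e+K\zeta\|\ge\tfrac14\|K\|_F. \tag{4.4}$$

Indeed, both left-hand sides have second moment at least $\|K\|_F^2/2$, and they concentrate on the scales $\sqrt L$ and $1$, respectively.

The next lemma shows that an affine function of a noisy copy of $g$ transmits little of $h(g)$.

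**Lemma 4.1.** *Let $Y$ be admissible, let $g\sim\nu_Y$, and let $\zeta$ be an independent standard Gaussian vector. Regard $\mathbb R^m$ as a subspace of a Euclidean space $\mathcal H$. Fix a subspace $\mathcal W\subset\mathcal H$ of dimension at most $L$, a vector $w_0\in\mathcal H$, a linear map $E:\mathbb R^m\to\mathcal H$, and numbers $\alpha$ and $\sigma\ge0$. Put $w=w_0+E(\alpha g+\sigma\zeta)$. Then, w.o.p.,*

$$\sqrt m\,\|P_{\mathcal W+\mathbb Rw}\,h(g)\|\le C\sqrt R+C\varepsilon\min\{|\alpha|/\sigma,\sqrt m\},$$

*where the minimum is $\sqrt m$ if $\sigma=0$.*

*Proof.* Write $h=h(g)$ and $z=\alpha g+\sigma\zeta$. Enlarge $\mathcal W$ by $w_0$, and replace $E$ by $P_{\mathcal W^\perp}E$. By (4.3), $\sqrt m\|P_{\mathcal W}h\|\le C\sqrt R$. It remains to bound the projection of $h$ onto $Ez$. We may assume that $(\alpha,\sigma)\neq(0,0)$. If $\operatorname{rank}E<R$, then (4.3) gives the bound directly.

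Otherwise, scale $E$ so that its $R$-th singular value is $1$. Write $E=E_1+E_2$, where $E_1$ carries the $R$ largest singular values. Obtain $K$ from $E$ by replacing these singular values by $1$, and let $F=\|K\|_F\ge\sqrt R$. Applying (4.4), conditionally on $\zeta$ or on $g$, and (4.3), we get w.o.p.

$$\|Ez\|\ge\|Kz\|\ge\tfrac14F\max\{|\alpha|/\sqrt m,\sigma\},\qquad\|E_2^Th\|\le CF/\sqrt m.$$

Given $|g|$, the vector $e=E_2^Th$ is fixed, and the signs of $g$ are independent with means at most $\varepsilon$ in absolute value. By Hoeffding's inequality, w.o.p.,

$$|\langle e,g\rangle|\le(\varepsilon+\ell/\sqrt s)\|e\|\le2\varepsilon\|e\|.$$

Also $|\langle e,\zeta\rangle|\le\ell\|e\|$ w.o.p. Therefore

$$\sqrt m\,\frac{|\langle h,Ez\rangle|}{\|Ez\|}\le\sqrt m\,\|P_{\operatorname{range}E_1}h\|+C\frac{\varepsilon|\alpha|+\ell\sigma}{\max\{|\alpha|/\sqrt m,\sigma\}}.$$

A last application of (4.3) completes the proof. $\square$

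We also need to control the nonlinear part of the means. For admissible $Y$, put

$$\Phi(Y)=\big(\bar g(Y)-Y/m,\ \bar h(Y)\big)\in\mathbb R^{2m}.$$

Extend $\Phi$ to $\mathbb R^m$ by first clipping each coordinate of $Y$ to $[-\varepsilon\sqrt s,\varepsilon\sqrt s]$. By (4.1), the Jacobian of each half of $m\Phi$ is, within a group, a diagonal matrix plus a rank-one matrix, both of norm $O(\varepsilon)$. Hence $\Phi$ is $(C\varepsilon/m)$-Lipschitz, and $\Phi(0)=0$.

Moreover, $\mathbb E\Phi(Y)=0$ when $Y$ is a centered isotropic Gaussian vector. This holds because the first half of $\Phi$ is odd, while in each group the coordinates of the second half are exchangeable and sum to zero.

**Definition 4.2.** A matrix $V\in\mathbb R^{m\times t}$ is *regular* if $\|V^TV/m-I\|\le1/\ell$ and

$$\sqrt m\,\|\Phi(Va)\|_*\le\ell^{-1}\|a\|_*+1$$

for every random vector $a\in\mathbb R^t$ with $\|a\|\le2\sqrt\Lambda$. The empty matrix is regular.

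The law of $a$ may depend on $V$ here. This uniformity is needed because the method is adaptive.

**Lemma 4.3.** *For $t\le L$, a standard Gaussian matrix $V\in\mathbb R^{m\times t}$ is regular w.o.p.*

*Proof.* The first condition is standard. For the second, fix a matrix $H=(a^1,\dots,a^L)$ whose columns have norm at most $2\sqrt\Lambda$, and a unit vector $z\in\mathbb R^L$. Let $\Psi(V)=\sum_iz_i\Phi(Va^i)$. Then

$$\|\Psi(V)-\Psi(V')\|\le\frac{C\varepsilon}m\|(V-V')H\|_F\le\kappa\|V-V'\|_F,\qquad\kappa:=\frac{C\varepsilon}m\|H\|.$$

Each coordinate of $\Psi(V)$ has mean zero and, by the Gaussian Poincaré inequality, variance at most $\kappa^2$. Gaussian concentration then gives $\|\Psi(V)\|\le3\kappa\sqrt m$ with probability at least $1-e^{-m/2}$.

When $\|V\|\le2\sqrt m$, the dependence of $\Psi$ on $(H,z)$ is Lipschitz with constant $L^{O(1)}$. A net of mesh $L^{-C}$ for these pairs has $\exp(O(L^2\ell))$ points, whereas $m=L^2\ell^{14}$. So, w.o.p., simultaneously for all such $H$,

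$$\big\|\big(\Phi(Va^1),\dots,\Phi(Va^L)\big)\big\|\le C\varepsilon(\|H\|+1)/\sqrt m. \tag{4.5}$$

Fix a matrix $V$ satisfying (4.5), and let $a^1,\dots,a^L$ be independent copies of $a$. The matrix Chernoff bound [19, Theorem 5.1.1] states that independent positive semidefinite $t\times t$ matrices $S_i$ of norm at most $\rho$ satisfy

$$\mathbb E\Big\|\sum_i S_i\Big\|\le2\Big\|\sum_i\mathbb ES_i\Big\|+\rho\log t.$$

Hence $\mathbb E\|H\|^2\le2L\|a\|_*^2+4\Lambda\ell$. The mean square of the left side of (4.5) is at least $L\|\Phi(Va)\|_*^2$. It follows that

$$\sqrt m\,\|\Phi(Va)\|_*\le C\varepsilon(\|a\|_*+\ell^2),$$

which suffices because $\varepsilon=\ell^{-4}$. $\square$

## 5. Stability of the likelihood ratios

By (3.6), the data of layer $k$ alone would give $g_k$ the posterior $\nu_{Y_k}$, conditionally on $g_{<k}$. In this section we show that the data of all later layers change this posterior only by a bounded factor.

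We define stopping times $\tau_k$ and processes $Z_k$ by backward induction on $k$. Both are functions of $X$ and $g_{<k}$. Let $Z_{L+1}\equiv1$ and

$$Z_k(\theta)=\frac1{|\mathcal G|}\sum_{g_k\in\mathcal G}\mathcal E_k(\theta\wedge\tau_k)\,Z_{k+1}(\theta\wedge\tau_k).$$

Here $\tau_k$ is the first time at which one of the following occurs, and $\tau_k=\infty$ if none does.

**(a)** A slot of layer $k$ begins and, with the new entries included, $\|a_k\|^2>\Lambda$ or $m\|c_k\|^2>\Lambda$.

**(b)** In a slot of layer $k$, $\|Y_k\|_\infty$ reaches $\varepsilon\sqrt s$, or the norm of the current increment reaches $2\sqrt m$, or the slot ends and $V_k$ is not regular.

**(c)** The unstopped average defining $Z_k$ reaches $0.99$ or $1.01$.

By continuity, $0.99\le Z_k\le1.01$ always. Put $\tau_{k,j}=\min\{\tau_k,\dots,\tau_j\}$. Unrolling the definition shows that $Z_k$ is the average over $g_k,\dots,g_L$ of

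$$\mathcal L_k(\theta):=\prod_{j=k}^L\mathcal E_j(\theta\wedge\tau_{k,j}).$$

For fixed $X$, $\theta$ and $g_{<k}$, let $\pi$ be the distribution of $(g_k,\dots,g_L)$ proportional to $\mathcal L_k(\theta)$. On the event $\{\tau_{k,i}>\theta\}$, which depends only on $g_{<i}$, the conditional law of $g_i$ is proportional to $\mathcal E_iZ_{i+1}$. Thus

$$\pi(g_i\mid g_{<i})\le1.03\,\nu_{Y_i}(g_i)\quad\text{and } Y_i \text{ is admissible,}\qquad\text{on }\{\tau_{k,i}>\theta\}. \tag{5.1}$$

On the same event, rule (a) gives

$$[c_i,c_i]\le\tfrac12,\qquad\frac{|[a_i,c_i]|}{1-[c_i,c_i]}\le\frac{2\Lambda}{\sqrt m}\le1,\qquad\|\tilde a_i-a_i\|\le1. \tag{5.2}$$

The following decay estimate holds for every path $X$.

**Lemma 5.1.** *Let $\theta$ lie inside the slot $(t,j)$, where $j\ge k$, and let $\mathbf 1_j$ be the indicator of $\{\tau_{k,j}>\theta\}$. Then*

$$\|\mathbb E_\pi[\mu_j\mathbf 1_j]\|^2\le\frac Cm\Big(1+\big(\tfrac34\big)^{2(j-k)}\Lambda\Big)\,\mathbb E_\pi\big[(a_{j,t}^2+mc_{j,t}^2)\mathbf 1_j\big].$$

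*Proof.* For $k\le i\le j$, let

$$N_i=\|a_i\mathbf 1_i\|_*+\sqrt m\,\|c_i\mathbf 1_i\|_*,$$

computed under $\pi$. Then $N_k\le2\sqrt\Lambda$. Note that $O_i,U_i,V_i$ depend only on $X$, so they are constant under $\pi$.

Let $i<j$. The matrix $V_i$ has $t$ complete columns. We may assume that it is regular, since otherwise $\mathbf 1_j=0$. By (5.1), replacing the conditional law of $g_i$ by $\nu_{Y_i}$ costs a factor of at most $1.02$ in the seminorm. After this replacement, (4.2) gives

$$\|V_i^T(g_i-\bar g(Y_i))\mathbf 1_i\|_*+\sqrt m\,\|(h_i-\bar h(Y_i))\mathbf 1_i\|_*\le C.$$

Also,

$$V_i^T\bar g(Y_i)-a_i=(V_i^TV_i/m-I)\tilde a_i+(\tilde a_i-a_i)+V_i^T\big(\bar g(Y_i)-Y_i/m\big).$$

Apply Definition 4.2 to the random vector $\tilde a_i\mathbf 1_i$, and use (5.2). We obtain

$$\|(V_i^Tg_i-a_i)\mathbf 1_i\|_*+\sqrt m\,\|h_i\mathbf 1_i\|_*\le CN_i/\ell+C.$$

Now (3.1) and $\mathbf 1_{i+1}\le\mathbf 1_i$ imply

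$$N_{i+1}\le1.02\big(2^{-1/2}+C/\ell\big)N_i+C\le\tfrac34N_i+C.$$

Therefore

$$N_j\le2\big(\tfrac34\big)^{j-k}\sqrt\Lambda+C. \tag{5.3}$$

Consider now layer $j$. If $\mathbf 1_j$ is not identically zero, then the first $t-1$ columns of $V_j$ form a regular matrix, the last column has norm at most $2\sqrt m$, and $\|V_j\|\le4\sqrt m$. Deleting the last column changes $\Phi(Y_j)$ by at most $C\varepsilon|\tilde a_{j,t}|/\sqrt m$. Write

$$g_j=(g_j-\bar g(Y_j))+Y_j/m+(\bar g(Y_j)-Y_j/m).$$

The same estimates as above give $\|g_j\mathbf 1_j\|_*\le C(1+N_j)/\sqrt m$.

By (3.5) and (5.2), on $\{\tau_{k,j}>\theta\}$ we have $\mu_j=\alpha g_j-\beta V_jc_j$, where $|\alpha|\le|a_{j,t}|+|c_{j,t}|$ and $|\beta|\le2|c_{j,t}|$. Test against a unit vector and apply the Cauchy-Schwarz inequality. This gives

$$\|\mathbb E_\pi[\mu_j\mathbf 1_j]\|\le\big(\mathbb E_\pi[\alpha^2\mathbf 1_j]\big)^{1/2}\frac{C(1+N_j)}{\sqrt m}+4\big(\mathbb E_\pi[\beta^2\mathbf 1_j]\big)^{1/2}N_j.$$

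Together with (5.3), this proves the lemma. $\square$

**Lemma 5.2.** *Fix $g_{<k}$. Let $X$ have any law under which, given the past, it moves as a Brownian motion in every slot of the layers $k,\dots,L$. Then the probability that $\tau_k$ is triggered by* (b) *or* (c) *is negligible.*

*Proof.* Up to $\tau_k$, the coordinates of $V_ka_k$ and $V_kc_k$ are continuous martingales with quadratic variation at most $\Lambda$. Each of them reaches $\varepsilon\sqrt s/2$ in absolute value with probability at most

$$2\exp\big(-\varepsilon^2s/(8\Lambda)\big)=2e^{-\ell^3/8}.$$

By (3.6) and (5.2), this controls $Y_k$. The other two parts of (b) are controlled by the Brownian tail bound and Lemma 4.3.

For (c), note that $\mathcal L_k$ is a martingale for each value of $(g_k,\dots,g_L)$. So $Z_k$ is a continuous martingale. By (3.5), in a slot $(t,j)$ with $j\ge k$,

$$d\langle Z_k\rangle=Z_k^2\,\|\mathbb E_\pi[\mu_j\mathbf 1_j]\|^2\,d\theta.$$

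In such a slot put

$$\varphi(\theta)=\frac Cm\Big(1+\big(\tfrac34\big)^{2(j-k)}\Lambda\Big)(a_{j,t}^2+mc_{j,t}^2)\mathbf 1_j,$$

and put $\varphi=0$ in all other slots. Let $\operatorname{Av}$ denote the average over $g_k,\dots,g_L$. Lemma 5.1 gives $d\langle Z_k\rangle\le2\operatorname{Av}[\mathcal L_k\varphi]\,d\theta$. By rule (a), for every value of the hidden vectors,

$$\int_0^{TL}\varphi\,d\theta\le\frac{C\Lambda(L+\Lambda)}m\le C\ell^{-8}.$$

Let $(\mathcal F_\theta)$ be the filtration of $X$. For any stopping time $\rho\le TL$, the martingale property of $\mathcal L_k$ yields

$$\mathbb E\big[\langle Z_k\rangle_{TL}-\langle Z_k\rangle_\rho\mid\mathcal F_\rho\big]\le2\operatorname{Av}\mathbb E\Big[\mathcal L_k(TL)\int_\rho^{TL}\varphi\,d\theta\ \Big|\ \mathcal F_\rho\Big]\le C\ell^{-8}=:\delta^2.$$

By Doob's inequality, after any stopping time the conditional probability that $Z_k$ ever moves by $2\delta$ is at most $1/4$. To travel from $1$ to $0.99$ or $1.01$, it must make at least $\ell^4/C$ such moves in succession. This has probability at most $4^{-\ell^4/C}$. $\square$

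We now transfer this estimate to the true law. For a layer $p$, let $\mathbb P_p^0$ be the law under which the hidden vectors are independent and uniform, the layers below $p$ follow the true rule, and the other layers are Brownian. Let $\mathbb P_p$ have density process $\mathcal L_p$ relative to $\mathbb P_p^0$.

By (3.4), *the laws $\mathbb P$ and $\mathbb P_p$ agree up to and including the time $\tau_{p,L}$*. Under $\mathbb P_p$, the posterior of $(g_p,\dots,g_L)$ given $g_{<p}$ and the path up to $\theta$ is the distribution $\pi$ above, with $k=p$. So (5.1) applies to it.

**Proposition 5.3.** *For every $p$, the $\mathbb P$-probability that $\tau_{p,L}$ is triggered by* (b) *or* (c) *is negligible.*

*Proof.* We may work under $\mathbb P_p$. It suffices to bound, for each $k\ge p$, the probability that $\tau_{p,k}=\tau_k$ and that this time is triggered by (b) or (c). This event depends only on $g_{<k}$ and on the path up to $\tau_{p,k}\wedge TL$.

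Let $\mathbb P'$ have density process $\prod_{p\le j<k}\mathcal E_j(\theta\wedge\tau_{p,j})$ relative to $\mathbb P_p^0$. Under $\mathbb P'$, the layers $k,\dots,L$ are Brownian, and $(g_k,\dots,g_L)$ is independent of $(g_{<k},X)$. On events of the kind just described, the density of $\mathbb P_p$ relative to $\mathbb P'$ is therefore $Z_k(\tau_{p,k}\wedge TL)\le1.01$. Lemma 5.2 completes the proof. $\square$

## 6. The lower bound

Let $C_1$ be a sufficiently large absolute integer constant. Put

$$p_t=2+C_1\ell t,\qquad T=\lfloor L/(4C_1\ell)\rfloor,\qquad\Omega_t=\{\tau_{p_t,L}>tL\}.$$

Then $p_T\le L/2$. The event $\Omega_t$ says that none of the layers $p_t,\dots,L$ has been stopped during the first $t$ queries. The event $\Omega_0$ always holds.

**Lemma 6.1.** *Under $\mathbb P$, the event $\Omega_T$ holds w.o.p.*

*Proof.* It suffices to show that $\mathbb P(\Omega_{t-1}\setminus\Omega_t)$ is negligible for each $t\le T$. By Proposition 5.3, we need only rule out a stop of type (a) during query $t$ in a layer $k\ge p_t$. Let $p=p_{t-1}$, and put

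$$S_k=\|a_k\|+\sqrt m\,\|c_k\|,$$

where the entries of query $t$ are included.

Consider the law that follows $\mathbb P_p$ during the first $t-1$ queries and the true rule afterwards. It agrees with $\mathbb P$ on $\Omega_{t-1}$. Under this law, fix $p\le k<L$ and condition on $g_{<k}$ and on the path before the slot $(t,k)$. Assume that $\tau_{p,k}>(t-1)L$.

The part of query $t$ observed so far was generated from the earlier data, from $g_{<k}$ and from fresh noise. It therefore does not change the conditional law of $g_k$. By (5.1), this law is at most $1.03\,\nu_Y$ for an admissible $Y$.

By (3.2) and (5.2), the new column of $V_k$ is a fixed vector plus $\alpha g_k+\sigma\zeta$, where

$$|\alpha|\le\|a_k\|+1,\qquad\sigma^2\ge1-\|c_k\|^2.$$

Treating the cases $\|c_k\|\le\frac12$ and $\|c_k\|>\frac12$ separately, we get $\min\{|\alpha|/\sigma,\sqrt m\}\le2S_k+2$.

In Procedure 3.1, the vector $w_{k+1}$ is a fixed affine function of this new column. Apply Lemma 4.1, with $\mathcal W$ spanned by the old columns of $W_{k+1}$ and the substitute vector of Step 2. Outside a negligible event,

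$$\sqrt m\,\|U_k^Th_k\|=\sqrt m\,\|W_{k+1}^T(0,h_k)\|\le C\sqrt R+C\varepsilon S_k. \tag{6.1}$$

Now return to $\mathbb P$. On $\Omega_{t-1}$, outside a negligible event, (2.1) and (3.3) hold, and (6.1) holds for all $p\le k<L$. Then (3.1) gives

$$S_{k+1}\le(2^{-1/2}+C\varepsilon)S_k+C\sqrt R\le\tfrac34S_k+C\sqrt R.$$

By Proposition 2.1, $S_p\le C\sqrt{mL}$. If $C_1$ is large enough, it follows that $S_k\le C\sqrt R<\sqrt\Lambda$ for all $k\ge p+C_1\ell=p_t$. So (a) does not occur in these layers. $\square$

**Theorem 6.2.** *Let $L$ be sufficiently large, and draw $M$ as in* (2.5), *conditioned on* (2.1). *If a Newton-type method makes at most $\lfloor L/(4C_1\ell)\rfloor$ queries on* LCP$(M,-e_1)$, *then w.o.p. its output satisfies*

$$\|x-x^*\|\ge\sqrt{L/48}\ge\tfrac1{12}\|x^*\|.$$

*Proof.* By fixing the seed, we may assume that the method is deterministic. Conditioning on (2.1) changes probabilities only negligibly, so we work under $\mathbb P$.

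The output $x=(x_0,\dots,x_L)$ is a function of the data. Let $L/2\le k\le L$. On $\Omega_T$ the laws $\mathbb P$ and $\mathbb P_{p_T}$ agree. Apply Lemma 6.1, (5.1), and (4.3) with $K$ the projection onto $\mathbb R|x_k|$. W.o.p.,

$$\langle x_k,(g_k)_+\rangle\le\langle|x_k|,|g_k|\rangle\le\big(C\sqrt{R/m}+L^{-1/2}\big)\|x_k\|\le\tfrac1{10}\|x_k\|.$$

The signs of $g_k$ are uniform under $\mathbb P$, so w.o.p. we also have $\|(g_k)_+\|^2\ge1/3$. Recall that $x_k^*=\sqrt2\gamma^{2k}(g_k)_+$, and note that $\gamma^{4L}\ge1/8$ for large $L$. Hence

$$\|x_k-x_k^*\|^2\ge\tfrac12\|x_k^*\|^2\ge\tfrac1{24}.$$

There are at least $L/2$ such layers, and $\|x^*\|^2\le1+2L\le3L$. The theorem follows. $\square$

*Proof of Theorem 1.2.* Take the largest $L$ with $(L+1)m\le n$. Pad the matrix of Theorem 6.2 with an identity block to reach dimension $n$. This adds zero entries to $x^*$ and gives the method no information.

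Since $m=L^2\ell^{14}$, the number $L$ has order $n^{1/3}/(\log n)^{14/3}$, and $T$ has order $n^{1/3}/(\log n)^{17/3}$. For large $n$ we thus have $4L\le n^{1/3}$ and $T\ge n^{1/3}/(\log n)^6$, and negligible probabilities are below $1/n$. Proposition 2.2 and Theorem 6.2 give the bounds on $M$ and on $\|x-x^*\|$.

For a strongly monotone LCP with modulus $\mu$, every $x\in\mathbb R^n$ satisfies

$$\|x-x^*\|\le\frac{1+\|M\|}{\mu}\,\|\min\{x,Mx+b\}\|,$$

see [8, Theorem 2.3.3]. The residual is therefore at least $\sqrt{L/48}/(20L^2)$, which exceeds $n^{-1/2}$ for large $n$. $\square$

**Remark 6.3.** For this family, Theorem 6.2 is sharp up to a factor $O(\log L)$. Since $A=2(I+M)^{-1}-I$, one step of the fixed-point iteration for (2.6) costs one Newton query. Each step contracts the error by $\gamma$, and $\|v^*\|\le2\|x^*\|$ w.o.p. Starting from zero, $O(L)$ queries therefore reach any fixed relative accuracy.

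## 7. Conclusions

We have shown that a randomized method which sees $M$ only through Newton systems and products $Md$ needs $n^{1/3}$ queries, up to logarithmic factors, on strongly monotone LCPs with polynomially bounded condition number. The bound holds at constant relative accuracy. It does not depend on the NCP function, the smoothing or the step size rule.

Two questions are not settled here. The first is where the randomized complexity lies between $n^{1/3}$ and the interior-point bound $n^{1/2}$. The second is whether the exponent $1/3$ persists when $M^T$ is available, as it is for Levenberg-Marquardt methods. Our proof uses the fact that each query passes through the layers in one direction, so this case needs a further idea.
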